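\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Public Exit and the Return of Disclosure\\ in Dynamic R\&D Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-firm, two-stage R\&D competition of Song and Zhao, firms disclose early solutions of the first stage, withhold late ones, and quit unobserved at a deadline. We ask what happens when exit is public. We keep the assumptions that research is initially profitable and that a firm would disclose to a rival who never quits, and we study symmetric equilibria, including mixed ones. When research is cheap, the equilibrium outcome is unique and has no deadline. We give a necessary and sufficient condition for an equilibrium in which secrecy is only a passing phase, after which withheld solutions are released at random dates. With public exit, competition is never less likely than monopoly to complete the project, and we find exactly when it can be more likely.
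\end{abstract}

\section{Introduction}

Progress on a research project is often easier to hide than its abandonment. An engine maker can keep a working prototype secret, but it can hardly close its test site and dismiss its engineers without being noticed. A firm whose rival stays on in silence must then weigh two explanations: the rival may be just as stuck, or it may be sitting on a solution. The rival, for its part, conceals a solution in the hope that the firm will give up, yet its continued presence encourages the firm to carry on. Can secrecy last in such a race? And does competition still risk ending the research too soon?

In this paper we answer these questions in the model of Song and Zhao \cite{SZ}. Two firms work on a project with two stages, worth $p_1$ and $p_2$. The first stage costs $c$ per unit of time and is solved at rate $H$ if it is feasible, which is uncertain. The second is solved at rate $\mu$. Disclosing the first stage secures its reward but lets the rival work on the second. Song and Zhao assume that exit is unobserved. They find a disclose-withhold-exit equilibrium, so that technology spillover stops for good at some date. They also find that this behavior completes the project less often than a monopoly does when $c>H(p_1+p_2)/2$.

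We make exit public and leave the rest of the game as it is. We maintain their first two parameter assumptions (research is initially profitable, and $Hp_1>\mu p_2$), drop the third, and consider all symmetric equilibria.

We first show that secrecy can be temporary. Some symmetric equilibrium has spillover at arbitrarily late dates if and only if
\begin{equation}\tag{R}
Hp_1-\mu p_2>\max\Big\{c,\ \frac{H(p_1+p_2)}{2}\Big\}.
\end{equation}
The equilibria that we construct have four phases, of which the first two may be empty. Firms disclose; then they withhold; then unsuccessful firms begin to drop out at random; and finally successful firms begin to release their solutions, also at random. When $c<H(p_1+p_2)/2$, the symmetric equilibrium outcome is unique, and it contains the last phase exactly when (R) holds. This range of costs includes all parameters that satisfy the three assumptions of \cite{SZ}.

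The reason is that concealment pays only if the rival is about to quit. Public exit spreads quitting over time, since each firm would like to see the other's decision first. Under (R), quitting eventually becomes too slow to reward complete secrecy.

We then turn to welfare, measured by the probability of completing the project. No symmetric equilibrium is worse than monopoly, and some symmetric equilibrium is strictly better if and only if
\[
c<\max\Big\{\frac{H(p_1+p_2)}2,\ Hp_1-\mu p_2\Big\}.
\]
The first term is the threshold of \cite{SZ}. The second arises because the hope of a late spillover keeps a firm in the race. Publicity can nevertheless do harm. For a prior above $1/2$ and costs slightly below $H(p_1+p_2)/2$, public exit beats the Song--Zhao outcome when (R) holds and loses to it otherwise.

Section 2 discusses earlier work and Section 3 sets up the game. Section 4 contains the results and an example, and Section 5 concludes. The longer proofs are in the appendices.

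\section{Literature Review}

Choi \cite{Choi} introduced an uncertain success rate into a two-stage race with observable successes. Song and Zhao \cite{SZ} allow successes to be concealed, and theirs is the closest paper to ours. We take from it the technology, the rewards, the welfare measure, and the insight that a firm withholds in order to outlast its rival. All our references are to its arXiv version.

Learning from public exit is studied by Rosenberg, Solan and Vieille \cite{RSV} and by Murto and V\"alim\"aki \cite{MV}, in games without payoff externalities. The idea that players leave gradually, so that good news from the others' staying offsets their own bad news, appears in \cite{MV}. Moscarini and Squintani \cite{MS} and Awaya and Krishna \cite{AK} study one-stage R\&D races in which exit reveals a private signal. In these papers there is no intermediate solution to hand over. Our arguments against atoms and gaps in the exit distribution adapt the usual ones for the war of attrition \cite{HWW}.

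Halac, Kartik and Liu \cite{HKL} show that hiding successes and sharing the prize can prolong experimentation. The comparison of the cost with the flow value of half the prize also appears in their two-agent case, where a designer commits to the disclosure policy. Voluntary disclosure of intermediate progress is studied by Kocourek \cite{Ko}, Kim and Poggi \cite{KP}, and Chatterjee, Das and Dong \cite{CDD}. In Bobtcheff, Bolte and Mariotti \cite{BBM}, researchers delay disclosure to let a result mature. A solution in our model gains nothing with age, and its release is driven by the rival's equilibrium rate of exit.

The publicity of bad news is examined in other races by Akcigit and Liu \cite{AL} and by Bobtcheff, L\'evy and Mariotti \cite{BLM}, and the observability of stopping by Fudenberg and Koh \cite{FK}. To our knowledge, the game of \cite{SZ} has not been analyzed with public exit, and condition (R) is new.

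\section{Model}

\subsection{The R\&D Competition Game with Public Exit}

Time is continuous and there is no discounting. Stage 1 is feasible with probability $\alpha\in(0,1)$. If it is feasible, each active firm solves it privately and independently at rate $H>0$; otherwise nobody does. We call a firm \emph{solved} if it has the solution of stage 1 and \emph{unsolved} if not. An unsolved firm pays $c>0$ per unit of time and may exit irreversibly. A solved firm pays nothing, never exits, and solves stage 2 at rate $\mu>0$.

A solved firm may disclose at any time. It receives $p_1>0$ if its rival is unsolved, and each firm receives $p_1/2$ if both are solved. An active rival then has the solution too. The first firm to finish stage 2 receives $p_2>0$ and ends the game; if $p_1$ is still unpaid, it is allocated by the same rule. By \emph{disclosure} we always mean disclosure before the end of the game. A \emph{spillover} is a disclosure to an active unsolved rival.

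Unlike in \cite{SZ}, \emph{exit is observed at once}. If an exit and a disclosure fall on the same date, the exit comes first. Simultaneous exits both take effect. Write
\[
P=p_1+p_2,\qquad b=Hp_1-\mu p_2 .
\]
We maintain two assumptions from \cite{SZ} throughout.

\medskip
\textbf{A1.} $\alpha HP>c$. \qquad \textbf{A2.} $b>0$.
\medskip

We do not impose their assumption A3, which implies $c<HP/2$.\footnote{Let $\Delta=\ln(HP/b)/(H+\mu)$ and $m=\int_0^\Delta He^{-Hs-\mu(\Delta-s)}ds$. Then A3 reads $(HP/c-1)e^{-H\Delta}+(HP/(2c)-1)m\ge e^{H\Delta}$, which fails when $c\ge HP/2$.}

An unsuccessful monopolist quits when its belief falls to $c/(HP)$, that is, at
\[
t^*=\frac1H\ln\frac{\alpha(HP-c)}{(1-\alpha)c}>0 .
\]
An exit reveals that the leaving firm was unsolved. A solved survivor then earns $P$. An unsolved survivor continues until the two firms' total research time is $t^*$, or quits at once if that total has been reached. We fix these optimal continuations.

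\subsection{Strategy, Information and Equilibrium}

A \textbf{strategy} describes behavior while there is no public news. It consists of a random planned exit date, used if the firm is still unsolved, and a random planned disclosure date $\tau\in[s,\infty]$ for each discovery date $s$. A \textbf{symmetric equilibrium} is a strategy that is a best reply to itself. Since an optimal plan remains optimal along its own path, this gives sequential optimality at every history that the plan reaches.

Except when stating and interpreting the main results, we choose the unit of time so that $H=1$. We use the clock $x=t-t^*/2$, so the game starts at $a=-t^*/2$. At $x=0$ the two firms together have done as much research as a monopolist would. Put
\[
\rho=1-\frac{2c}{P},\quad k=\frac{P}{p_2},\quad \kappa=\frac b{p_2}=k-1-\mu,\quad K=(1+\rho)k,\quad \ell=K-2\mu .
\]
Then $|\rho|<1$, $\kappa>0$, and
\begin{equation}\label{dict}
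c<P/2\iff\rho>0,\qquad b>P/2\iff\kappa>1+\mu,\qquad b>c\iff\ell>2 .
\end{equation}

Let $F$ be the law of the rival's planned exit date and $S(x)=F((x,\infty])$. Suppose that stage 1 is feasible and that the rival receives no news. At date $t$ it is active and unsolved with probability $e^{-t}S$. Write $e^{-t}M$ for the probability that it holds an undisclosed solution and has not finished stage 2, and $e^{-t}dD$ for the law of its disclosure date. Then
\begin{equation}\label{M}
dM=\big(S+(1-\mu)M\big)dx-dD,\qquad M(a)=0 .
\end{equation}
We call $(F,D)$ the \textbf{outcome} of the strategy. Every pair with $M\ge0$ is the outcome of some strategy, for instance one that assigns earlier disclosure dates to earlier discoveries.

Consider a firm that solves stage 1 at $x$. If its rival is also solved, it expects $P/2$ whatever it does. If its rival is unsolved, it earns $P$ less two possible losses: $P/2$ if the rival catches up, and $p_2/2$ if it causes a spillover. Its value in that case is $P-\frac P2Z(x)/S(x)$, where
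\begin{equation}\label{Z}
Z(x)=\min_{\tau\in[x,\infty]}\Big\{\int_x^\tau e^{-(1+\mu)(s-x)}S(s)\,ds+\frac1k e^{-(1+\mu)(\tau-x)}S(\tau)\Big\}\le\frac{S(x)}k .
\end{equation}
The minimum exists because $S$ is lower semicontinuous.

Now consider an unsolved firm. With no news by date $t$, there are three possibilities. Stage 1 is infeasible, with probability $(1-\alpha)S$; it is feasible and the rival is unsolved, with probability $\alpha e^{-2t}S$; or the rival is solved, with probability $\alpha e^{-2t}M$. A spillover gives the firm $p_2/2$. An exit by the rival at $x<0$ gives it the unnormalized monopoly value $\int_0^{-2x}[\alpha e^{-2t-y}(P-c)-(1-\alpha)c]\,dy$. Note that $(1-\alpha)c=\alpha e^{-t^*}(P-c)$. In units of $\alpha e^{-t^*}P/2$, the payoff from planning to exit at $x$ and disclosing optimally is therefore $\Pi(x)=\int_{[a,x)}d\Pi$, where
\begin{equation}\label{Pi}
e^{2x}d\Pi=-(ES+Z-\rho M)\,dx+\frac{dD}k+V\,dF ,
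\end{equation}
\[
E(x)=(1+\rho)(e^{2x}-1),\qquad V(x)=(1+\rho)(1-e^{2x}+2xe^{2x})\mathbf 1_{\{x<0\}} .
\]
On $x<0$ the function $V$ is positive and strictly decreasing, and it is of order $x^2$ near $0$.

A strategy is thus a symmetric equilibrium exactly when two conditions hold. First, $F$ is carried by the maximizers of $\Pi$. Second, for almost every discovery date $x$ with $S(x)>0$, the planned disclosure date attains the minimum in (\ref{Z}).

Where $S>0$, we write
\[
r=M/S,\qquad z=Z/S,\qquad g=E+z-\rho r .
\]
By (\ref{Pi}), $g$ measures the flow loss from staying, before any gain from the rival's exit or disclosure is counted.

\section{Results}

\subsection{Characterization of Equilibrium}

Let $\bar x\le\infty$ be the upper end of the support of $F$, and let $\Pi^*=\max\Pi$. We begin with the way in which withholding starts.

\begin{lem}\label{L1}
In every symmetric equilibrium, $F$ has no atom before $0$, the functions $M$, $Z$ and $\Pi$ are continuous up to $\bar x$, and $\Pi=\Pi^*$ on the support of $F$. Moreover, there is $x_1\in[a,\min\{0,\bar x\})$ with the following properties.
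\begin{enumerate}
\item[(i)] Up to $x_1$, nobody exits and solutions are disclosed at once. If $x_1>a$, then $z(x_1)=1/k$.
\item[(ii)] $M>0$ on $(x_1,\bar x)$, and also at $\bar x$ if it is finite. In $(x_1,\bar x)$, disclosure occurs only on the support of $F$ and only where $z=1/k$.
\item[(iii)] For $x\ge x_1$,
\begin{equation}\label{Zint}
Z(x)=\int_x^\infty e^{-(1+\mu)(s-x)}S(s)\,ds .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
An atom of $F$ at $x<0$ would make $\Pi$ jump up just after $x$, so $x$ would not be a maximizer. In particular $\bar x>a$.

A firm that solves stage 1 at $s$ chooses $\tau\ge s$ to minimize
\[
J(\tau)=\int_a^\tau e^{-(1+\mu)y}S(y)\,dy+\frac1ke^{-(1+\mu)\tau}S(\tau),\qquad k\,dJ=e^{-(1+\mu)\tau}(\kappa S\,d\tau-dF).
\]
Let $I(s)=\min_{\tau\ge s}J(\tau)$. Since $J$ rises at a bounded rate, $I$ is continuous, and so is $Z$. If $\tau$ is optimal for $s$, then $I(s)=I(\tau)=J(\tau)$. Hence disclosure occurs only where $Z=S/k$, and $I$ is constant on every interval where $M>0$. Inside such an interval and before $\bar x$, disclosure also occurs only on the support of $F$. Indeed, off the support $J$ is strictly increasing, so it exceeds the constant $I$.

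Suppose that $D$ has an atom at a finite $\tau\le\bar x$. It consists of solutions found earlier, so $J(\tau)\le J(y)$ for $y$ just below $\tau$, and thus $F((y,\tau])>0$. Left-continuity gives $\Pi(\tau)=\Pi^*$. But the atom makes $\Pi$ jump up just after $\tau$, a contradiction. This proves the first sentence of the lemma.

Next, $M>0$ on $[0,\bar x)$. If $M(x)=0$ there, then without news both firms are surely unsolved, and the probability $q$ of feasibility is at most $c/P$. Let $Y>0$ be the further total research that they would do if neither succeeded. Their joint continuation profit is at most $\mathbb E\int_0^Y[qe^{-y}(P-c)-(1-q)c]\,dy<0$. By symmetry, each would gain by leaving at $x$.

If $\bar x$ is finite, then $z(x)\le\bar x-x<1/k$ just before $\bar x$. There is no disclosure there, so $M>0$ just before and at $\bar x$. It follows that $x_1=\inf\{x:M(x)>0\}$ is below $\min\{0,\bar x\}$. On $[a,x_1]$ we have $dD=S\,dx$ and $Z=S/k$ almost everywhere, so $e^{2x}d\Pi\ge-ES\,dx>0$. This gives (i).

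Suppose that $M$ returns to zero at some $y\in(x_1,\bar x)$, being positive just before $y$. Then $y<0$. There are disclosures arbitrarily shortly before $y$, so there are dates $x\uparrow y$ with $\Pi(x)=\Pi(y)=\Pi^*$. For $N=e^{-2x}M/k$, equations (\ref{M}) and (\ref{Pi}) give
\[
d(\Pi+N)=e^{-2x}\big[(-ES+S/k-Z)\,dx+V\,dF\big]+(k\rho-1-\mu)N\,dx .
\]
The right side is positive near $y$, because $N\to0$ and $-E(y)S(y)>0$. Yet its integral from $x$ to $y$ is $-N(x)<0$. This proves (ii). Finally, $I$ is constant from $x_1$ on and so equals $J(\infty)$, which is (iii).
\end{proof}

Once withholding begins, it is always optimal never to disclose. Any later spillover must therefore come from a firm that is indifferent.

Where $S$ and $D$ are absolutely continuous, let $h=-S'/S$ and $\delta=D'/S$. Thus $h$ is the exit rate of an unsolved firm, and $\delta/r$ is the average disclosure rate of a solved one. After $x_1$, equations (\ref{M}) and (\ref{Zint}) give
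\begin{equation}\label{rz}
r'=1+(1-\mu+h)r-\delta,\qquad z'=(1+\mu+h)z-1 .
\end{equation}
We shall use two equivalent forms of the resulting equation for $g$:
\begin{align}
g'&=(1+\rho)e^{2x}+g+h(g-E)+\mu(z+\rho r)+\rho\delta\label{g1}\\
&=1+\rho+2\mu z+(1+\mu-h)E+(1-\mu+h)g+\rho\delta .\label{g2}
\end{align}
On an interval where $z=1/k$ and $\Pi$ is constant, (\ref{Pi}) and (\ref{rz}) reduce to the \emph{release equations}
\begin{equation}\label{rel}
h=\kappa,\qquad\delta=k(g-\kappa V),\qquad r'=\ell r-k(E-\kappa V).
\end{equation}

Next we ask how long the race can last. Let $x_2$ be the lower end of the support of $F$.

\begin{lem}\label{L2}
Consider a symmetric equilibrium. If $\rho>0$, then $x_2$ is finite, the support of $F$ contains $[x_2,\infty)$, and $g<0$ on $(x_1,x_2)$. If $\rho\le0$ and $\bar x>0$, then $\ell>2$.
\end{lem}

\begin{proof}
On an interval in $(x_1,\bar x)$ without exit there is no disclosure, so $\Pi'=-e^{-2x}gS$. Such an interval is bounded, since otherwise (\ref{Zint}) gives $z=1/(1+\mu)>1/k$.

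Let $\rho>0$. If $\bar x$ were finite, then $M(\bar x)>0$ would make $\Pi$ increase after $\bar x$. So $\bar x=\infty$. On an interval without exit, (\ref{g1}) gives $g'>0$ whenever $g=0$. Hence $g$ changes sign at most once, from negative to positive, and $\Pi$ cannot be maximal at both ends. The support therefore has no gap. If $x_1<x_2$, optimality of $x_2$ gives $g(x_2-)\le0$, and so $g<0$ on $(x_1,x_2)$.

Let $\rho\le0$ and $\bar x>0$. Now $g>0$ on $[0,\bar x)$. The support contains this interval, since $\Pi$ would be strictly decreasing up to the right end of any gap. By (\ref{Pi}), $dD=kgS\,dx$ there. Lemma \ref{L1} gives $S=kZ$ almost everywhere on the interval, and hence everywhere by right-continuity. Then $Z'=-\kappa Z$, so $Z$ never vanishes and $\bar x=\infty$. By (\ref{rel}),
\[
0\le e^{-\ell x}r(x)=r(0)-K\int_0^xe^{-\ell s}(e^{2s}-1)\,ds\qquad\text{for all }x>0 ,
\]
which requires $\ell>2$.
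\end{proof}

When research is cheap there can be no deadline. A rival who stayed past it would reveal success, and half of the prize is then worth chasing. When research is expensive, only a steady flow of spillovers can keep a firm in the race beyond $t^*/2$. The stock of secrets can supply that flow only if $b>c$.

The last lemma is used to verify the equilibria that we construct.

\begin{lem}\label{L3}
Let $(F,D)$ be an outcome with $S>0$ everywhere and $S(x)\to0$, and let $a\le x_1\le x_2$ with $x_1<0$. Compute $Z$ on $[x_1,\infty)$ from (\ref{Zint}). Suppose that
\begin{enumerate}
\item[(i)] nobody exits before $x_2$, solutions found before $x_1$ are disclosed at once, and there is no disclosure in $(x_1,x_2]$;
\item[(ii)] $z\le1/k$ on $[x_1,\infty)$, with equality wherever there is disclosure, and at $x_1$ if $x_1>a$;
\item[(iii)] $g\le0$ on $(x_1,x_2)$, and the right side of (\ref{Pi}) vanishes on $[x_2,\infty)$.
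\end{enumerate}
Then every strategy with this outcome is a symmetric equilibrium.
\end{lem}

\begin{proof}
For $\tau\ge x_1$ we have $J(\tau)-J(\infty)=e^{-(1+\mu)\tau}S(\tau)(1/k-z(\tau))\ge0$, with equality at the disclosure dates. If $x_1>a$, then $J$ increases on $[a,x_1]$ to the value $J(\infty)$. So all disclosure plans are optimal, and (\ref{Zint}) agrees with (\ref{Z}). By (\ref{Pi}), $\Pi'=-e^{-2x}E>0$ before $x_1$. By (iii), $\Pi$ is nondecreasing up to $x_2$ and constant afterwards.
\end{proof}

We can now state the main theorems, in the original units.

\begin{thm}\label{T1}
Assume A1, A2 and $c<HP/2$. There is a unique symmetric equilibrium outcome. It has cutoffs $0\le t_1\le t_2\le t_3\le\infty$, with $t_1<\min\{t_3,t^*/2\}$ and $t_2<\infty$, such that
\begin{enumerate}
\item[(i)] solutions are disclosed at once before $t_1$, and none is disclosed between $t_1$ and $t_3$;
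\item[(ii)] the planned exit date is finite and has support $[t_2,\infty)$;
\item[(iii)] after $t_3$, an unsolved firm exits at the constant rate $b/p_2$ and a solved firm discloses at a positive, finite average rate.
\end{enumerate}
The cutoff $t_3$ is finite if and only if $b>HP/2$. In that case the average disclosure rate converges to $(2b-HP)/p_2$. For given values of the other parameters, $t_1>0$ when $\alpha$ is close enough to $1$.
\end{thm}

\begin{proof} See Appendix A. \end{proof}

\begin{thm}\label{T2}
Assume A1, A2 and $c\ge HP/2$. There is a symmetric equilibrium in which the planned exit date is at most $t^*/2$. If $b\le c$, every symmetric equilibrium has this property. If $b>c$, there is also a continuum of symmetric equilibrium outcomes that satisfy (i)--(iii) of Theorem \ref{T1}, with $t_1\le t_2<t_3<t^*/2$.
\end{thm}

\begin{proof} See Appendix B. \end{proof}

Together the theorems establish the role of (R). If it holds, some symmetric equilibrium has spillover at arbitrarily late dates. If it fails, none has spillover after $t^*/2$.

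The condition has a simple interpretation. Late in the race, an unsolved firm believes either that stage 1 is infeasible or that its rival holds the solution. Let $\eta$ be the rate at which a solved firm discloses. The odds of the second explanation grow at about the rate $h-H-\mu-\eta$: the rival's failure to exit supports it, while the firm's own failure and the rival's silence count against it. These odds cannot keep falling if the firm is to stay. A solved firm is indifferent about disclosure when $h=b/p_2$, which leaves room for a disclosure rate of at most $b/p_2-H-\mu=(2b-HP)/p_2$. This bound is positive when $b>HP/2$. At the bound, a firm that faces a solved rival earns the flow $HP/2+\eta p_2/2=b$, which exceeds its cost when $b>c$.

\subsection{Welfare Analysis}

As in \cite{SZ}, welfare is the probability that the project is completed. Our first comparison is with a monopoly, for which this probability is $\alpha(1-e^{-Ht^*})$.

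\begin{prop}\label{P1}
Assume A1 and A2. Every symmetric equilibrium with public exit gives at least the welfare of a monopoly. Some symmetric equilibrium gives strictly more if and only if $c<\max\{HP/2,\,b\}$.
\end{prop}

\begin{proof}
Let $X$ be the earlier of the two planned exit dates on the clock $x$, and suppose that nobody succeeds. If $X<0$, there is almost surely no tie by Lemma \ref{L1}, and the survivor brings total research to $t^*$. If $X\ge0$, total research is $t^*+2X$. Since $\Pr(X>x)=S(x)^2$, welfare is
\begin{equation}\label{G}
\alpha(1-e^{-t^*})+\alpha e^{-t^*}G,\qquad G=2\int_0^\infty e^{-2x}S(x)^2\,dx .
\end{equation}
Now $G>0$ exactly when $S(0)>0$, and Theorems \ref{T1} and \ref{T2} say when this is possible.
\end{proof}

With unobserved exit, an expensive race ends early because each firm fears that the other is ahead. A public exit removes that fear from the survivor. For $c>HP/2$, public exit is therefore strictly better than the disclose-withhold-exit profile, which falls below monopoly by Proposition 1 of \cite{SZ}. Just on the other side of this threshold, the ranking depends on whether disclosure returns.

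\begin{prop}\label{P2}
Fix $H,\mu,p_1,p_2$ satisfying A2, and fix $\alpha>1/2$. For all $c$ below and sufficiently close to $HP/2$, the symmetric equilibrium with public exit gives strictly higher welfare than the disclose-withhold-exit equilibrium with unobserved exit if $b>HP/2$, and strictly lower welfare if $b\le HP/2$.
\end{prop}

\begin{proof} See Appendix C. \end{proof}

\noindent\textbf{Numerical Example}

Take the parameters of \cite{SZ}: $H=1$, $\mu=0.5$, $p_1=1$, $p_2=0.2$ and $\alpha=0.8$. Then $b=0.9$ and $HP/2=0.6$, so (R) holds at both of the costs considered there.

For $c=0.2$ and unobserved exit, spillover ends at about $1.35$ and the firms quit at about $1.54$. With public exit, the equations of Appendix A give $t_1\approx1.38$, $t_2\approx1.50$ and $t_3=\frac12\ln\frac{574}{27}\approx1.53$. After $t_3$, unsolved firms exit at rate $4.5$ and solved firms disclose at the average rate
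\[
\frac{270e^{2x}-287}{90e^{2x}-70},\qquad x=t-\tfrac12\ln20 ,
\]
which rises from $0$ toward $3$.

For $c=0.8$, a monopoly completes the project with probability $0.4$, and a competition with unobserved exit does so with probability about $0.356$. With public exit, every symmetric equilibrium reaches at least $0.4$, and a continuum of them do strictly better.

\medskip
\noindent\textbf{Discussion}

A sponsor who fears that competition will end research early can require notice of withdrawal instead of selecting a single firm. The rule does not require the sponsor to observe any discovery. It does require withdrawal to be verifiable, since a solved firm might otherwise feign exit to discourage its rival.

Our results concern symmetric equilibria. For $c\ge HP/2$ we determine when the race can outlast $t^*/2$, but we do not list every equilibrium. We also do not rank public against unobserved exit for costs far below $HP/2$.

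\section{Conclusion}

Whether spillover stops for good in a two-stage race depends on whether firms can see each other leave. With public exit, secrecy can give way to late disclosure in a symmetric equilibrium exactly when $Hp_1-\mu p_2$ exceeds both the research cost and half the flow value of the total prize. Public exit also removes the welfare advantage of monopoly, although it does not always improve on unobserved exit.

Two extensions seem natural. Exit might be announced with a delay, which a sponsor could choose. With more than two firms, one exit would no longer end the competition, and secrecy and disclosure might alternate more than once.

\appendix
\section{Proof of Theorem \ref{T1}}

We assume $\rho>0$, except in Part III and in the definitions that follow.

An \emph{opening} is a pair $\theta=(x_1,z_1)$ with $x_1\ge a$ and $0\le z_1\le1/k$, where $z_1=1/k$ if $x_1>a$. We order openings by $x_1+z_1$, which identifies them with an interval. By Lemma \ref{L1}, each equilibrium has an opening $(x_1,z(x_1))$.

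The \emph{quiet path} of an opening solves (\ref{rz}) with $h=\delta=0$, starting from $(r,z)=(0,z_1)$ at $x_1$. At a given date, a higher opening has strictly higher $z$ and weakly lower $r$. For $y>a$ and $\zeta\in[0,1/k]$, exactly one quiet path has $z(y)=\zeta$. Its value of $r$ at $y$ is
\[
r^\circ(y,\zeta)=\int_0^{y-x_1}e^{(1-\mu)s}ds,\qquad y-x_1=\min\Big\{y-a,\ \frac1{1+\mu}\ln\frac{1-(1+\mu)\zeta}{\kappa/k}\Big\}.
\]
In particular $y-x_1\le\Delta=\ln(k/\kappa)/(1+\mu)$. The function $r^\circ$ is continuous, bounded and nonincreasing in $\zeta$, and it vanishes only at $\zeta=1/k$.

When (R) holds, so that $\kappa>1+\mu$ and $\ell>2$, define
\[
r^*(x)=k\int_x^\infty e^{-\ell(s-x)}\big(E(s)-\kappa V(s)\big)ds,\qquad g^*=E+\frac1k-\rho r^* .
\]
The solutions of the last equation in (\ref{rel}) are $r^*+Ce^{\ell x}$. The function $r^*$ is increasing, because $E-\kappa V$ is. For $x\ge0$,
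\begin{equation}\label{star}
r^*=K\Big(\frac{e^{2x}}{\ell-2}-\frac1\ell\Big)>0,\qquad g^*=g^*(0)+\frac{\kappa-1-\mu}{\ell-2}E ,
\end{equation}
so $g^*$ increases strictly to infinity.

\medskip
\textbf{Part I: behavior after $y_0=\max\{x_2,0\}$.} Take any symmetric equilibrium. By Lemma \ref{L2}, $\Pi$ is constant on $(y_0,\infty)$, so $dD=kgS\,dx$ there. Thus $g\ge0$ and $z\le1/k$, and almost everywhere one of the two is an equality. By right-continuity,
\[
S=\max\{kZ,\ (\rho M-Z)/E\}\quad\text{on }(y_0,\infty),
\]
so $S$ is locally Lipschitz there. If $x_2>0$, then $gS=ES+Z-\rho M$ is nonpositive just before $x_2$, is nonnegative just after it, and can only jump down. Hence
\begin{equation}\label{start}
x_2>0\quad\Longrightarrow\quad S(x_2)=1\ \text{ and }\ g(x_2)=0 .
\end{equation}

Put $f=1+\rho+2\mu/k+(1+\mu-\kappa)E$. Where $g>0$, the release equations hold and (\ref{g2}) becomes $g'=f+\ell g$. On an interval where $g=0$ we have $\delta=0$, and (\ref{g2}) and (\ref{rz}) give
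\begin{equation}\label{ric}
h=1+\mu+\frac{1+\rho+2\mu z}{E},\qquad z'=\Gamma(x,z):=\Big(2+2\mu+\frac{1+\rho+2\mu z}E\Big)z-1 .
\end{equation}
Note that $\Gamma(x,0)=-1$ and $\Gamma(x,1/k)=f/(kE)$.

\emph{Suppose that $\kappa\le1+\mu$}, and put $\hat x=\infty$. Then $f>0$ on $x>0$. If $g$ were positive at some point, $e^{-\ell x}g$ would increase from there on, and the release equations would hold forever. As in Lemma \ref{L2}, $r\ge0$ would force $\ell>2$, and the growth of $g$ would contradict $g\le E+1/k$. So $g=0$ and (\ref{ric}) holds on $(y_0,\infty)$.

Since $\Gamma(x,0)<0<\Gamma(x,1/(2+2\mu))$, the backward solutions of (\ref{ric}) from $z(n)=0$ increase with $n$ to a solution $\hat z$ on $(0,\infty)$ with
\[
0<\hat z<\frac1{2+2\mu}\le\frac1k .
\]
Since $\partial_z\Gamma\ge2+2\mu$ for $z\ge0$, no other positive solution stays bounded as $x\to\infty$. Thus $z=\hat z$ on $(y_0,\infty)$.

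\emph{Suppose that $\kappa>1+\mu$}, so that (R) holds, and put $\hat x=\inf\{x\ge0:g^*(x)>0\}$. For large $x$ we have $f<0$. If $z<1/k$ at such a date, then $z'=\Gamma\le kz-1$ drives $z$ to zero in finite time, which is impossible. So the release equations hold for large $x$, and $0\le\rho r\le E+1/k$ forces $r=r^*$. Continuing backward while $g>0$, we obtain $z=1/k$ and $r=r^*$ on $(\max\{y_0,\hat x\},\infty)$.

If $\hat x>0$, then $f(\hat x)=(g^*)'(\hat x)>0$, and so $f>0$ on $(0,\hat x]$. The backward solution $\hat z$ of (\ref{ric}) from $\hat z(\hat x)=1/k$ therefore lies in $(0,1/k)$ on $(0,\hat x)$. A positive value of $g$ in $(y_0,\hat x)$ would persist and contradict $g(\hat x)=0$. Hence $g=0$ and $z=\hat z$ on that interval.

\medskip
\textbf{Part II: existence and uniqueness when $\hat x>0$ or $g^*(0)=0$.} First let $\hat x>0$, possibly infinite. In equilibrium $x_2>0$. Otherwise $h\ge(1+\rho)/E$ would be nonintegrable to the right of $0$, contrary to $0<S\le1$. By (\ref{start}), $x_2\le\hat x$. The inequality is strict, because $z$ falls strictly on $(x_1,x_2)$ and so $z(x_2)<1/k$. Thus $x_2$ is a root in $(0,\hat x)$ of
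\[
\beta(y)=E(y)+\hat z(y)-\rho\,r^\circ(y,\hat z(y)),
\]
and this root determines the outcome.

A root exists. We have $\liminf_{y\downarrow0}\hat z(y)=0$, since otherwise (\ref{ric}) would make $\hat z'$ positive and nonintegrable near $0$. Hence $\beta$ takes negative values. It is positive near $\hat x$, because $r^\circ\to0$ if $\hat x$ is finite and $E\to\infty$ if not.

The root is unique. On the quiet path associated with a root $y$, (\ref{g1}) gives $g'>0$ at every zero of $g$ up to $y$. So $g<0$ on $[x_1,y)$, and in particular $x_1<0$. Let $y<\tilde y$ be two roots, with openings $\theta$ and $\tilde\theta$. Since $\hat z'>(1+\mu)\hat z-1$, the quiet path of $\theta$ lies below $\hat z$ at $\tilde y$. Hence $\tilde\theta>\theta$. The quiet path of $\tilde\theta$ then has $g(y)>0$, a contradiction.

To construct the equilibrium, follow the quiet path up to the root $x_2$. On $(x_2,\hat x)$ take $z=\hat z$, $\delta=0$, $h$ from (\ref{ric}) and $r$ from (\ref{rz}). Then (\ref{g2}) reads $g'=(1-\mu+h)g$, so $g$ stays at zero. If $\hat x$ is finite, $g(\hat x)=g^*(\hat x)$ gives $r(\hat x)=r^*(\hat x)$, and we continue with (\ref{rel}), where $\delta=kg^*>0$ after $\hat x$. The function $Z=zS$ is bounded and solves $Z'=(1+\mu)Z-S$, so it satisfies (\ref{Zint}). Lemma \ref{L3} applies, and the third cutoff is $x_3=\hat x$.

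For the remaining cases we need an observation. If an equilibrium has $x_2<0$, then $V\,dF+dD/k=gS\,dx$ on $(x_2,0)$. Both measures are therefore absolutely continuous there, and $g\ge0$. By (\ref{g1}),
\begin{equation}\label{early}
Vh+\delta/k=g,\quad\text{and $g$ is strictly increasing, on }(x_2,0).
\end{equation}
Also, $gS$ is continuous at $0$, because $E(0)=0$.

Now let (R) hold with $g^*(0)=0$. By Part I, (\ref{start}) excludes $x_2>0$ and (\ref{early}) excludes $x_2<0$. So $x_2=0$, and $\zeta=Z(0)$ solves $\zeta=\rho r^\circ(0,\zeta)$. This equation has exactly one root, and it lies in $(0,1/k)$. The outcome follows the corresponding quiet path until $0$, where $S$ drops to $k\zeta$, and it follows (\ref{rel}) afterwards. Conversely, this construction gives $r(0)=1/(k\rho)=r^*(0)$ and satisfies Lemma \ref{L3}. Here $x_3=0$.

\medskip
\textbf{Part III: existence when (R) holds and $g^*(0)>0$.} In this part $\rho$ may have either sign. Since $K>2$, there is a unique $x_\kappa<0$ at which $E+1/k=\kappa V$. For $x\ge x_\kappa$ we have $E\ge-1/k$, so $k(E-\kappa V)$ has slope at least $2Ke^{2x}\ge2(K-1)>K$. Therefore
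\begin{equation}\label{pos}
r^*(x)\ge-1/\ell+K/\ell^2>0\qquad\text{for }x\ge x_\kappa .
\end{equation}

Let $\bar\theta=(\max\{a,x_\kappa\},1/k)$. For an opening $\theta\le\bar\theta$, solve
\begin{equation}\label{shoot}
S'=-\frac{(ES+Z-\rho M)^+}{V},\qquad M'=S+(1-\mu)M,\qquad Z'=(1+\mu)Z-S
\end{equation}
from $(S,M,Z)=(1,0,z_1)$ at $x_1$. The solution exists on $[x_1,0)$ and depends continuously on $\theta$. It has $h=g^+/V$ and $\delta=0$. If $(a,0)<\theta<\bar\theta$, then just after $x_1$ it lies in the cone
\[
\mathcal C=\{0<Z<S/k\},
\]
because $z_1=1/k$ implies $x_1<x_\kappa$, hence $h<\kappa$ and $z'<0$ at $x_1$. Until it leaves $\mathcal C$, the path has three properties.

\emph{(a) After the first date $x_2$ at which $g\ge0$, $g$ is positive.} Before $x_2$, the function $\varphi=g-E$ satisfies $\varphi'=-(1+\rho)+(1-\mu)\varphi+2\mu z$. This is negative when $\varphi=1/k$, because $K>1+\mu$. So $\varphi(x_2)\le1/k$ and $E(x_2)\ge-1/k$. At any zero of $g$ from $x_2$ on, (\ref{g2}) then gives $g'\ge1+\rho-(1+\mu)/k>0$.

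\emph{(b) The function $g-\kappa V$ has a positive derivative at each of its zeros.} At a zero, $h=\kappa$ and $\delta=0$. Since $\kappa>1+\mu$ and $E<0$, (\ref{g2}) gives $g'>0$, while $V'<0$. The same argument applies to solutions of (\ref{rel}) on $x<0$.

\emph{(c) The ratio $Z/M$ decreases.} Its logarithmic derivative is $2\mu-1/z-1/r$, and $1/z>k>2\mu$.

Let $\mathcal U$ be the set of openings strictly between $(a,0)$ and $\bar\theta$ whose paths first leave $\mathcal C$ at a date $x_3<0$ with $Z=S/k>0$. At that date $z'\ge0$, so $h\ge\kappa$. Equality is impossible: by (b) it would give $h<\kappa$, and so $z'<0$, just before $x_3$. The crossing is thus transversal. Hence $\mathcal U$ is open, and $x_3$ and $r(x_3)$ are continuous on it.

On the path of $\bar\theta$, the argument for (b) gives $h>\kappa$, and so $z>1/k$, just after the start. Openings slightly below $\bar\theta$ therefore lie in $\mathcal U$, and $x_3\to\max\{a,x_\kappa\}$ and $r(x_3)\to0$ as $\theta\uparrow\bar\theta$. By (\ref{pos}),
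\begin{equation}\label{top}
r(x_3)<r^*(x_3)\qquad\text{for }\theta\text{ just below }\bar\theta .
\end{equation}

Let $(\underline\theta,\bar\theta)$ be the maximal interval in $\mathcal U$ that ends at $\bar\theta$. Leaving $\mathcal C$ with $Z=0<S$ is also an open condition, since then $Z'<0$, and it occurs for openings near $(a,0)$. So $\underline\theta>(a,0)$, and its path leaves in neither way. Either it reaches $S=Z=0$ at a date $y<0$, or it stays in $\mathcal C$ up to $y=0$.

In the first case $Z/M\to0$ as $x\uparrow y$. In the second, $S'$ is integrable while $1/V$ is not, so (\ref{shoot}) gives $\lim_{x\uparrow0}(Z-\rho M)\le0$. In both cases $\lim_{x\uparrow y}Z/M\le\rho^+$. For each $x<y$, paths with openings close to $\underline\theta$ stay in $\mathcal C$ until $x$. Since $Z/M=1/(kr)$ at $x_3$, continuity and (c) give
\[
\liminf_{\theta\downarrow\underline\theta}r(x_3)\ge\frac1{k\rho^+}>r^*(0).
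\]
Here $1/0=\infty$, and for $\rho>0$ the last inequality is $g^*(0)>0$. As $r^*$ is increasing,
\begin{equation}\label{bottom}
r(x_3)>r^*(x_3)\qquad\text{for }\theta\text{ just above }\underline\theta .
\end{equation}

If $\rho>0$, use (\ref{top}) and (\ref{bottom}) to choose an opening with $r(x_3)=r^*(x_3)$. If $\rho\le0$, choose any opening that satisfies (\ref{bottom}). Follow (\ref{shoot}) until $x_3$ and (\ref{rel}) afterwards. Then $r\ge r^*$ after $x_3$, with equality if $\rho>0$.

This defines an outcome, because $r$ and $\delta$ are positive after $x_3$. Before $0$, $r>0$ follows from $E-\kappa V<0$, and $\delta=k(g-\kappa V)>0$ follows from transversality and (b). From $0$ on, $r\ge r^*>0$ and $\delta=kg\ge kg^*>0$. As in Part II, $Z$ satisfies (\ref{Zint}). By (a) and (\ref{rel}), the right side of (\ref{Pi}) vanishes from $x_2$ on. Lemma \ref{L3} applies.

\medskip
\textbf{Part IV: uniqueness when $\rho>0$, (R) holds and $g^*(0)>0$.} Take any symmetric equilibrium. Part I and (\ref{start}) give $x_2\le0$. Since $gS$ is continuous and positive at $0$, Lemma \ref{L2} gives $x_2<0$.

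By (\ref{early}), $g/V$ is strictly increasing on $(x_2,0)$ and is not integrable near $0$. Almost everywhere on this interval, $h=g/V$ where $z<1/k$, and $h=\kappa$ where $z=1/k$. While $g/V<\kappa$, we have $h<\kappa$, so $z$ falls strictly. Once $g/V\ge\kappa$, we have $z'\ge kz-1$, so $z$ stays at $1/k$ after reaching it. It must reach it before $0$, since $S(0)>0$.

There is thus a date $x_3\in[x_2,0)$ such that $z<1/k$ on $(x_2,x_3)$ and $z=1/k$ on $[x_3,\infty)$. Hence $S=kZ$ is continuous from $x_3$ on, and $r=r^*$ there. From $\kappa V\le g\le E+1/k$ at $x_3$ we get $x_3\ge x_\kappa$. By (\ref{pos}), $r(x_3)>0$, so $x_3>x_1$. The opening is below $\bar\theta$, since otherwise $g\ge\kappa V$ and $z=1/k$ at $x_1$, which would give $x_3=x_2=x_1$. The equilibrium therefore follows (\ref{shoot}) on $[x_1,x_3]$ and is determined by its opening.

Suppose that two equilibria have openings $\theta<\tilde\theta$, and mark the second with tildes. Then $x_1\le\tilde x_1<x_3$, because $\tilde x_1=a$ or $\tilde x_1<x_\kappa$. At $\tilde x_1$ we have $z<\tilde z$ and $g<\tilde g$.

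Along (\ref{shoot}), the pair $(g,z)$ solves (\ref{g2}) and (\ref{rz}) with $h=g^+/V$ and $\delta=0$. This system is locally Lipschitz, and for $z>0$ each right side is nondecreasing in the other variable. Kamke's comparison theorem \cite{Ka} states that such a system preserves the componentwise order of solutions forward in time. So $h\le\tilde h$ up to $\min\{x_3,\tilde x_3\}$. It follows that $(\tilde z-z)'\ge(1+\mu+h)(\tilde z-z)$, so $z<\tilde z$ there and $\tilde x_3<x_3$.

On $(\tilde x_3,x_3)$ we have $\tilde h=\kappa$, while $h$ is nondecreasing. After $x_3$ both rates equal $\kappa$. Hence on $[\tilde x_1,\infty)$ the ratio $Q=S/\tilde S$ is first nondecreasing, then nonincreasing, and constant after $x_3$.

If $Q(x_3)\ge Q(\tilde x_1)$, then $Q\ge Q(\tilde x_1)$ throughout. By (\ref{Zint}) this gives $z(\tilde x_1)\ge\tilde z(\tilde x_1)$, which is false. So $Q\ge Q(x_3)$ on $[\tilde x_1,x_3]$, strictly near $\tilde x_1$. The first equilibrium has no disclosure in the interior of this interval, and $\tilde M(\tilde x_1)=0$. By (\ref{M}),
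\[
r(x_3)\ge\int_{\tilde x_1}^{x_3}e^{(1-\mu)(x_3-s)}\frac{S(s)}{S(x_3)}\,ds>\int_{\tilde x_1}^{x_3}e^{(1-\mu)(x_3-s)}\frac{\tilde S(s)}{\tilde S(x_3)}\,ds\ge\tilde r(x_3).
\]
Both ends equal $r^*(x_3)$, a contradiction. The outcome is unique.

Finally, put $t_i=x_i+t^*/2$. In every case (i)--(iii) hold, and $x_3$ is finite exactly when $\kappa>1+\mu$. By (\ref{star}), the average disclosure rate $kg^*/r^*$ tends to $\kappa-1-\mu=(2b-P)/p_2$. Also $x_1\ge x_2-\Delta$, and either $x_2\ge0$ or, by (a), $e^{2x_2}\ge1-1/K>0$. These bounds do not involve $\alpha$, whereas $a\to-\infty$ as $\alpha\to1$. So $x_1>a$ for $\alpha$ close to $1$. \qed

\section{Proof of Theorem \ref{T2}}

Here $\rho\le0$. If $b\le c$, Lemma \ref{L2} and (\ref{dict}) give $\bar x\le0$ in every symmetric equilibrium. If $b>c$, then (R) holds and $g^*(0)\ge1/k>0$. Part III of Appendix A gives an equilibrium for each opening in an interval, and different openings have different outcomes.

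It remains to find an equilibrium with $\bar x\le0$. We use Ky Fan's inequality \cite{Fan}. Let $\mathcal X$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\Phi(\sigma,\tilde\sigma)$ be a real function on $\mathcal X^2$ that is concave in $\sigma$ and lower semicontinuous in $\tilde\sigma$, with $\Phi(\sigma,\sigma)\le0$. Then some $\sigma^*$ satisfies $\Phi(\sigma,\sigma^*)\le0$ for all $\sigma$.

Take for $\mathcal X$ the outcomes $\sigma=(F,D)$ with both measures carried by $[a,0]$, in the weak topology. The constraint $M\ge0$ is linear and closed, and it bounds the mass of $D$. So $\mathcal X$ is convex, compact and metrizable. Write $Z^\circ$ for the right side of (\ref{Zint}), now on all of $[a,0]$. The computation behind (\ref{Z}) and (\ref{Pi}) shows that the payoff of $\sigma$ against $\tilde\sigma$ is
\[
U(\sigma,\tilde\sigma)=\int e^{-2x}S\Big[(\rho\tilde M-E\tilde S-\tilde Z^\circ)\,dx+\frac{d\tilde D}k+V\,d\tilde F\Big]+\int e^{-2x}\Big(\tilde Z^\circ-\frac{\tilde S}k\Big)dD .
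\]
The first integral is the payoff from never disclosing, and the second is the change due to disclosure.

Let $U^-\le U$ be obtained by replacing $\tilde S(x)$ with $\tilde F([x,0])$ in the second integral. It is affine in $\sigma$. It is also lower semicontinuous in $\tilde\sigma$. Indeed, along a convergent sequence, $\tilde S$ and $\tilde M$ converge boundedly almost everywhere and $\tilde Z^\circ$ converges uniformly; the integrand $S$ is lower semicontinuous; and $\tilde F([x,0])$ is upper semicontinuous in $\tilde F$.

Put $v=e^{-2x}V$ and
\[
\bar U(\sigma)=U(\sigma,\sigma)+\frac12\sum_xv(x)F(\{x\})^2 .
\]
In $\bar U$ the two terms in $S\,dD/k$ cancel. The terms in $v$ add up to $\frac12\mathbb E\,v(\min\{T,T'\})$, where $T$ and $T'$ are independent with law $F$. Hence $\bar U$ is continuous.

Fan's inequality, applied to $\Phi(\sigma,\tilde\sigma)=U^-(\sigma,\tilde\sigma)-\bar U(\tilde\sigma)$, gives $\sigma^*$ with $U^-(\sigma,\sigma^*)\le\bar U(\sigma^*)$ for all $\sigma\in\mathcal X$. We may delete any atom of $D^*$ at $0$, since this changes neither side.

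Given $\sigma\in\mathcal X$, postpone its exit and disclosure dates by $\varepsilon$. Cap the exit date at $0$, and cancel disclosures that would fall at or after $0$. Apply the inequality to the resulting outcome and let $\varepsilon\downarrow0$. The survival function tends to $F([x,0])$ for $x<0$, and $S^*$ is right-continuous. We obtain
\[
U(\sigma,\sigma^*)+\sum_xv(x)F(\{x\})F^*(\{x\})\le U(\sigma^*,\sigma^*)+\frac12\sum_xv(x)F^*(\{x\})^2 .
\]
Taking $\sigma=\sigma^*$ shows that the last sum is zero. So $\sigma^*$ is a best reply to itself within $\mathcal X$. Against $\sigma^*$, staying beyond $0$ yields the flow $\rho e^{-2x}M^*\le0$, and disclosure from $0$ on does not affect the payoff. Hence $\sigma^*$ is a symmetric equilibrium of the full game. \qed

\section{Proof of Proposition \ref{P2}}

We let $\rho\downarrow0$. Since $\alpha>1/2$, A1 holds for small $\rho$, and $a$ converges to a negative number. Below, $C$ denotes positive constants that do not depend on $\rho$.

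\medskip
\textbf{Unobserved exit.} In our notation, the exit condition of \cite{SZ} says that both firms quit at a date $y>0$ with $E(y)=\rho\,r^\circ(y,0)$. Withholding begins where the quiet path with $z(y)=0$ begins, and withheld solutions are never disclosed.

For $\rho>0$ this profile is an equilibrium even if A3 fails. Its disclosure plan minimizes (\ref{Z}). Before $y$ the flow payoff is that of (\ref{Pi}) with $S=1$, and it is positive because (\ref{g1}) gives $g<0$ on the quiet path, which therefore starts before $0$. After $y$ the flow is a positive multiple of
\[
e^{-(x-y)}\big(1+\rho+\rho r(y)e^{-\mu(x-y)}\big)-(1+\rho)e^{2y},
\]
which decreases from zero.

Welfare is given by (\ref{G}) with $G$ replaced by $G_0=1-e^{-2y}$. Since $r^\circ(y,0)$ is bounded and bounded away from zero, $\rho/C\le G_0\le C\rho$.

\medskip
\textbf{Public exit with $b\le P/2$.} Part II of Appendix A gives $x_2>0$ and $E(x_2)+z(x_2)\le C\rho$. In particular $x_2\to0$. Since $\hat z<1/(2+2\mu)$, (\ref{ric}) gives
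\[
\frac1{e^{2x}-1}\le h\le1+\mu+\frac\gamma x\quad\text{for }x>x_2,\qquad\gamma=\frac{1+2\mu}{2+2\mu}<1 .
\]
The upper bound gives $S\ge x_2^\gamma/C$ on $[\frac12,1]$. By (\ref{Zint}), $z(x_2)\ge x_2^\gamma/C$, and so $x_2\le C\rho^{1/\gamma}$. With $w(x)=1-e^{-2x}$, the lower bound gives $S(x)^2\le w(x_2)/w(x)$. Therefore
\[
G=\int_0^\infty S^2\,dw\le w(x_2)\Big(1+\ln\frac1{w(x_2)}\Big)=o(\rho),
\]
and $G<G_0$ for small $\rho$.

\medskip
\textbf{Public exit with $b>P/2$.} Now $r^*(0)$ stays bounded and $g^*(0)\to1/k$, so Parts III and IV of Appendix A apply.

The opening value $z_1$ is bounded away from zero. If $x_1>a$, it equals $1/k$. If $x_1=a$, then $h\le g^+/V\le1/(kV)$ on $x<0$. So $S\ge\frac12$ on an interval of fixed length after $a$, and (\ref{Zint}) gives the bound.

By (\ref{Zint}) and (\ref{M}),
\[
z_1\le C\,M(x_3)+\frac{S(x_3)}k\le\Big(C\,r^*(0)+\frac1k\Big)S(x_3).
\]
So $S(x_3)$ is bounded away from zero. Since $S(x)\ge S(x_3)e^{-\kappa(x-a)}$ for $x\ge0$, so is $G$. Hence $G>G_0$ for small $\rho$. \qed

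\end{document}
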